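# Sharp Limits on Improving the Spatial Sign Covariance Matrix by Reweighting in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many robust shape estimators, including Tyler's M-estimator (TME) and the spatial sign covariance matrix (SSCM), are trace-normalized weighted sums of outer products of the observations. Elmerraji, Spall and Díaz recently showed that the equal weights of the SSCM give smaller Frobenius risk than Tyler's weights in high dimensions. We determine how much more any choice of weights can achieve. As in their work, the observations are centered, randomly scaled Gaussian vectors, $p/n\to c$, and the shape spectrum stays in a compact subset of $(0,\infty)$ and converges to a law $H$ with second moment $\beta_2$. Although the risk of the SSCM grows like $cp$, the best weights chosen with knowledge of the true shape lower it by only $2\beta_2^2+o(1)$. For rotationally invariant weights computed from the spatial signs, the best limiting reduction is an explicit functional $\gamma(c,H)$ of the Marčenko–Pastur law, and a single adaptive rule attains it. This constant is always positive: a closed-form weighting asymptotically dominates the SSCM while keeping its order of computational cost and its $O(1/p)$ squared bias.

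## I. INTRODUCTION

Robust covariance estimation rests largely on one device, which is to decide how much each observation should count. In fixed dimension, weights are chosen to limit the effect of outliers and to preserve consistency. When the dimension is comparable to the sample size, they also regularize the estimate. This paper measures how much regularization weights can supply.

Following [1], we consider observations

$$X_i=\sqrt{W_i}\,G_i,\qquad i=1,\dots,n,\tag{1}$$

where the $G_i$ are i.i.d. $N_p(0,\Sigma)$ and the mixing variables $W_i>0$ are arbitrary unless stated otherwise. The target is the shape matrix $\Sigma\succ0$, normalized by $\operatorname{tr}\Sigma=p$. Write $Y_i=X_i/\|X_i\|=G_i/\|G_i\|$ for the spatial signs, and let $X,G,Y$ be the $n\times p$ matrices with rows $X_i^\top,G_i^\top,Y_i^\top$. A *reweighted estimator* is a matrix

$$\hat\Sigma_w=\frac pn\sum_{i=1}^n w_iY_iY_i^\top,\qquad \sum_{i=1}^n w_i=n,\tag{2}$$

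whose real weights may depend on the whole sample. Equivalently, it is any linear combination of the $X_iX_i^\top$ with trace $p$.

Equal weights give the SSCM [2], which we denote by $\hat\Sigma_{\rm SSCM}$. The equations $w_i=1/(Y_i^\top\hat\Sigma_w^{-1}Y_i)$ give TME [3]. After trace normalization, (2) also contains the sample covariance matrix, Maronna's M-estimators and hence the usual elliptical likelihood estimators [4], the $k$-step SSCM [5], the generalized SSCMs of [6], and every estimator obtained by trimming observations.

In fixed dimension, Magyar and Tyler [7] showed that TME improves on the SSCM for estimating eigenprojections. The closest work to ours is that of Elmerraji, Spall and Díaz [1], who found the opposite ordering in Frobenius risk when $p/n\to c<1$. The SSCM wins by the limiting margin

$$2c\beta_2+\frac{2c}{1-c},\qquad \beta_2=\lim p^{-1}\operatorname{tr}\Sigma^2,\tag{3}$$

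at the price of a squared bias of order $1/p$. They also show that it asymptotically dominates unbiased estimators for Gaussian scale mixtures. These comparisons leave open whether equal weights are the best ones, and how much better other weights could be.

Explicit eigenvalue shrinkage [8] and its robust versions [9], [10] can lower the risk by order $p$, but they leave the class (2). The SSCM is also an empirical kernel mean for the kernel $(y^\top y')^2$. In that language, Stein-type reweighting was proposed in [11], and choosing weights with knowledge of the target is kernel quadrature [12]. We are not aware of earlier sharp bounds for the class (2).

**Main contribution.** In the proportional regime with a bounded, convergent shape spectrum (Assumption 1), we find the largest limiting risk reduction over the SSCM at four levels of information.

| The weights may use | Restrictions | Best reduction |
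|---|---|---|
| Norms $\Vert X_i\Vert$ only | $W$ independent of $G$ | $0$ |
| Spatial signs | Rotationally invariant weights | $\gamma(c,H)>0$ |
| The Gaussian sample ($W_i=1$) | Rotationally invariant weights | $\gamma_{\rm G}(c,H)$ |
| The sample and the true $\Sigma$ | None | $2\beta_2^2$ |

The constants $\gamma$ and $\gamma_{\rm G}$ are given in (6). The second row is unchanged if the weights may also use the norms, provided the $W_i$ are i.i.d. with a fixed density and independent of $G$. In particular, the SSCM is asymptotically suboptimal within (2) for every $c$ and $H$, yet no reweighting improves the leading term of its risk.

## II. PRELIMINARIES AND ASSUMPTIONS

**Definition 1 (Gain).** The gain of a weighting rule $w$ is

$$\operatorname{Gain}(w)=\mathbb E\|\hat\Sigma_{\rm SSCM}-\Sigma\|_F^2-\mathbb E\|\hat\Sigma_w-\Sigma\|_F^2\in[-\infty,\infty).$$

The rule is *rotationally invariant* if $w(XO)=w(X)$ for all orthogonal $O$, and *sign-based* if it is a function of $Y$.

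Thus $\hat\Sigma_w$ asymptotically dominates the SSCM in the sense of [1] exactly when $\liminf\operatorname{Gain}(w)>0$. The gain of a sign-based rule does not depend on the mixing variables.

The first two assumptions below are those of [1]. Assumption 1 is in force throughout, and the others are used only where stated.

**Assumption 1 (High-dimensional regime).** We have $c_p:=p/n\to c\in(0,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical distribution $H_p$ converges weakly to $H$. We write $\beta_k=\int t^k\,dH(t)$.

**Assumption 2 (Gaussian scale mixtures).** The vector $W$ is independent of $G$ and has a law free of $\Sigma$.

**Assumption 3 (Continuous mixing).** Assumption 2 holds, and the $W_i$ are i.i.d. with a Lebesgue density that does not depend on $n$.

Assumption 3 covers Student's $t$ laws and the elliptical stable laws of index below 2.

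Set

$$S=G^\top G/n,\qquad K=GG^\top/n,\qquad \hat K=c_pYY^\top .$$

The empirical spectral distribution $F^K$ of $K$ converges weakly, almost surely, to a compactly supported law $\mu$ [13]. Its Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu(x)$ solves

$$z=-\frac1{m}+c\int\frac{t}{1+tm}\,dH(t).\tag{4}$$

The function $m$ extends continuously from the upper half-plane to $x>0$, where $\mu$ has density $\pi^{-1}\operatorname{Im}m(x)$ [14]. Expanding (4) at infinity shows that the moments $\omega_k=\int x^kd\mu$ are polynomials in $c,\beta_2,\dots,\beta_k$. The mean is $\omega_1=c$, and the next three central moments are $c\beta_2$, $c\beta_3$ and $c\beta_4+2c^2\beta_2^2$.

Let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. At points $x>0$ of positive density, put

$$\alpha_+(x)=|m(x)|^{-2},\qquad \alpha_-(x)=c-1-2x\operatorname{Re}m(x),$$

and put $\alpha_\pm(0)=0$. The ratios $\alpha_\pm(x)/x$ are the Ledoit–Péché shrinkage functions for $\Sigma^{\pm1}$ [8]. Define

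$$\varphi(x)=(x-c)^2-\alpha_+(x),\qquad \psi(x)=\alpha_-(x)-c,\tag{5}$$

$$\gamma_{\rm G}(c,H)=\frac2{c^2}\|\varphi\|_\mu^2,\qquad 
\gamma(c,H)=\frac2{c^2}\left(\|\varphi\|_\mu^2-\frac{\langle\varphi,\psi\rangle_\mu^2}{\|\psi\|_\mu^2}\right).\tag{6}$$

We write $Z=O_*(a_n)$ if $\|Z\|_{L^q}=O(a_n)$ for every fixed $q<\infty$. Such bounds multiply, by Hölder's inequality. A maximum of $n$ variables that are uniformly $O_*(a_n)$ is $O_*(n^\epsilon a_n)$ for every $\epsilon>0$. Standard Gaussian bounds give $\|K\|_{\rm op}=O_*(1)$, and $\|K\|_{\rm op}$ stays below a fixed constant with probability tending to one. For random vectors, $u\simeq v$ means $\mathbb E\|u-v\|^2\to0$. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$.

Three propositions contain the technical work. The first records the moments of $\varphi$ and $\psi$.

**Proposition 1 (Moment Identities).** *There is a constant $C$ such that $0\le\alpha_\pm(x)\le Cx$ for $\mu$-almost every $x$. Each $\langle x^k,\varphi\rangle_\mu$ is a universal polynomial in $\omega_1,\dots,\omega_{k+2}$, and*

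$$\langle1,\varphi\rangle_\mu=\langle x,\varphi\rangle_\mu=0,\qquad\langle x^2,\varphi\rangle_\mu=c^2\beta_2^2 .$$

*Moreover, for $z\notin[0,\infty)$ and $k\ge0$,*

$$\int\frac{\psi(x)}{z-x}\,d\mu(x)=m(z)+zm(z)^2,\qquad 
\langle x^k,\psi\rangle_\mu=\sum_{j=0}^{k-1}\omega_j\omega_{k-j}.\tag{7}$$

In particular $\langle1,\psi\rangle_\mu=0$ and $\langle x,\psi\rangle_\mu=c$. Hence $\psi\neq0$, and

$$\Pi f=f-\langle f,1\rangle_\mu-c^{-1}\langle f,\psi\rangle_\mu\,(x-c)\tag{8}$$

is a bounded, generally oblique, projection of $L^2(\mu)$ onto $\{1,\psi\}^\perp$.

Next, let $P=I_n-\mathbf 1\mathbf 1^\top/n$, $\Gamma=\mathbb E\hat\Sigma_{\rm SSCM}$ and $V_i=Y_iY_i^\top-\Gamma/p$. Let $Q$ be the matrix with entries $\langle V_i,V_j\rangle$, and let $M$ be $Q$ with its diagonal set to zero. The central object of the paper is the *residual vector*

$$r=P\big(Y_i^\top(\hat\Sigma_{\rm SSCM}-\Sigma)Y_i\big)_{i\le n}.$$

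**Proposition 2 (Near-Orthogonality of the Sign Projectors).**

*a) $\|\Gamma-\Sigma\|_F=O(p^{-1/2})$, and $\langle V_i,B\rangle=O_*(\|B\|_F/p)$ uniformly over deterministic symmetric $B$.*

*b) $\|Q-I\|_{\rm op}=O_*(p^{-1/4})$.*

*c) $r\simeq c_pPM\mathbf 1$, $\|r\|=O_*(1)$, and $\mathbb E\|r\|^2\to2\beta_2^2$.*

The bias bound in a) also appears in [1], and b) is in the spirit of El Karoui's approximation of kernel matrices [15].

Finally, the *Haar model* is obtained by replacing $\Sigma$ with $O\Sigma O^\top$, for a Haar orthogonal matrix $O$, before the data are drawn. In that model, $\Gamma$ and $V_i$ are defined conditionally on $\Sigma$, and Proposition 2 continues to hold. Write

$$D(f)=P\operatorname{diag}f(K),\qquad \hat D(f)=P\operatorname{diag}f(\hat K),\qquad s=P\big(G_i^\top\Sigma^{-1}G_i/n\big)_{i\le n},$$

where $\operatorname{diag}$ extracts the vector of diagonal entries.

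**Proposition 3 (Spectral Linearization).** *Fix a polynomial $f$.*

*a) The entries of $D(f)$ are $O_*(n^{-1/2})$, and $\|D(f)\|^2\to2\operatorname{Var}_\mu(f)$ in $L^1$.*

*b) The entries of $\hat D(f)$ are $O_*(n^{-1/2})$, and $\hat D(f)\simeq D(\Pi f)$. Also, $n^{-1}\operatorname{tr}f(\hat K)\to\int f\,d\mu$ in probability.*

*c) In the Haar model, for every $t\in\mathbb R$,*

$$\mathbb E\big\|\mathbb E[cr-ts\mid G]-D(f)\big\|^2\longrightarrow2\operatorname{Var}_\mu(\varphi-t\psi-f).$$

The three propositions are proved in the Supplement.

## III. MAIN RESULTS

The best gain available to a weighting rule is determined by how well it can predict $r$.

**Lemma 1 (Gain Decomposition).** *Let $\Sigma$ be fixed or follow the Haar model, and put $e=c_p(\mathbf 1-w)$.*

*a) If $\|e\|=O_*(1)$, then $\operatorname{Gain}(w)=2\mathbb E[e^\top r]-\mathbb E\|e\|^2+o(1)$.*

*b) If $w$ is measurable with respect to a $\sigma$-field $\mathcal F=\mathcal F_n$, then, with no moment condition on $w$,*

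$$\operatorname{Gain}(w)\le\mathbb E\big\|\mathbb E[r\mid\mathcal F]\big\|^2+o(1).$$

*Proof.* Since $e\perp\mathbf 1$, we have $\hat\Sigma_{\rm SSCM}-\hat\Sigma_w=\sum_ie_iY_iY_i^\top=\sum_ie_iV_i$. Therefore

$$\|\hat\Sigma_{\rm SSCM}-\Sigma\|_F^2-\|\hat\Sigma_w-\Sigma\|_F^2=2e^\top r-e^\top Qe,\tag{9}$$

and a) follows from Proposition 2b.

For b), fix $\delta\in(0,1)$ and define

$$\mathcal E=\{\|Q-I\|_{\rm op}\le\delta\},\qquad\mathcal E'=\{\mathbb P(\mathcal E\mid\mathcal F)\ge1-\delta\}.$$

By Proposition 2b and Markov's inequality, both complements have probability $O(p^{-k})$ for every $k$. The left side of (9) never exceeds $2p^2$, so the complement of $\mathcal E\cap\mathcal E'$ contributes at most $o(1)$ to the gain.

On $\mathcal E$, (9) is at most $Z=2e^\top r-(1-\delta)\|e\|^2$. This variable is bounded above by the integrable variable $\|r\|^2/(1-\delta)$, so we may condition on $\mathcal F$. On $\mathcal E'$,

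$$\mathbb E[1_{\mathcal E}Z\mid\mathcal F]\le2e^\top\mathbb E[1_{\mathcal E}r\mid\mathcal F]-(1-\delta)^2\|e\|^2\le\frac{\|\mathbb E[1_{\mathcal E}r\mid\mathcal F]\|^2}{(1-\delta)^2}.$$

Finally, $1_{\mathcal E}r\simeq r$, the expectation $\mathbb E\|r\|^2$ is bounded, and $\delta$ is arbitrary. ∎

Our first theorem applies even to weights chosen after seeing $\Sigma$.

**Theorem 1 (Oracle Limit of Reweighting).** *Under (1) and Assumption 1,*

$$\mathbb E\|\hat\Sigma_{\rm SSCM}-\Sigma\|_F^2-\mathbb E\min_{w:\ \sum_iw_i=n}\|\hat\Sigma_w-\Sigma\|_F^2\longrightarrow2\beta_2^2 .$$

*Proof.* Apply Lemma 1b to the least-squares weights, with $\mathcal F$ the full $\sigma$-field. This bounds the left side by $\mathbb E\|r\|^2+o(1)$. By Lemma 1a, the choice $e=r$ attains that value up to $o(1)$. Proposition 2c gives the limit. ∎

The risk of the SSCM is $pc_p-c\beta_2+o(1)$ [1, Lemmas 1–2 and Proposition 2]. Every reweighted estimator therefore has risk at least $pc_p-c\beta_2-2\beta_2^2-o(1)$. The next theorem, our main result, identifies the part of the oracle gain that can be achieved from data.

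**Theorem 2 (Exact Limit of Data-Driven Reweighting).** *Suppose (1) and Assumption 1 hold.*

*a) Let $w$ be rotationally invariant. If $w$ is sign-based, or if Assumption 3 holds, then*

$$\limsup\operatorname{Gain}(w)\le\gamma(c,H).$$

*b) There is a rotationally invariant, sign-based rule $w^\star$, not depending on $c$, $H$ or $\lambda_\pm$, such that $\max_i|w_i^\star-1|\le n^{-1/4}$ and*

$$\operatorname{Gain}(w^\star)\longrightarrow\gamma(c,H).$$

*c) Under Assumption 2, every rotationally invariant rule satisfies $\limsup\operatorname{Gain}(w)\le\gamma_{\rm G}(c,H)$. When all $W_i=1$, this bound is attained by a rotationally invariant rule that does not depend on $c$, $H$ or $\lambda_\pm$.*

The proof is given in the Appendix. Intuitively, $\varphi$ represents the part of $r$ that can be predicted from the Gaussian sample. The function $\psi$ represents the prediction of the latent Mahalanobis radii, about which the signs carry no information. Removing that direction from $\varphi$ turns $\gamma_{\rm G}$ into $\gamma$.

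The bounds in a) and c) allow the rule to know $H$ and the mixing law. For rules that are not rotationally invariant, the same proof bounds the gain averaged over rotations of $\Sigma$, and hence the gain at some rotation. When $c<1$, combining a) and b) with (3) shows that the largest limiting margin over TME among invariant sign-based reweighted estimators is exactly

$$2c\beta_2+\frac{2c}{1-c}+\gamma(c,H).$$

The rule $w^\star$ uses polynomials of slowly growing degree. Degree two already improves on the SSCM and has a closed form. Put $q_i=Y_i^\top\hat\Sigma_{\rm SSCM}Y_i$, let $\bar q$ be their average, and set

$$w_i^{\rm JS}=1-\frac{\hat\theta}{c_p}(q_i-\bar q),\qquad 
\hat\theta=\min\left\{1,\ \frac{2(\bar q-c_p)^2}{\sum_j(q_j-\bar q)^2}\right\},\tag{10}$$

with $\hat\theta=1$ if the denominator vanishes. The factor $\hat\theta$ has the form introduced by James and Stein [16]. The resulting estimator costs $O(np^2)$ operations and needs no matrix inversion.

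**Corollary 1 (Closed-Form Dominance Over the SSCM).** *Under (1) and Assumption 1, with $v=\int t^2(t-\beta_2)^2\,dH(t)$,*

$$\operatorname{Gain}(w^{\rm JS})\longrightarrow\gamma_{\rm JS}:=2\beta_2^2\,\frac{c\beta_2^2}{c\beta_2^2+v}.$$

*Consequently $0<\gamma_{\rm JS}\le\gamma\le\gamma_{\rm G}\le2\beta_2^2$. All four constants equal $2$ when $H=\delta_1$, and for fixed $H$ all tend to $2\beta_2^2$ as $c\to\infty$.*

*Proof.* By invariance we may work in the Haar model. Expanding the square in Proposition 3c with $t=0$ gives, for every polynomial $f$,

$$\mathbb E[r^\top D(f)]\longrightarrow\frac2c\langle f,\varphi\rangle_\mu.\tag{11}$$

By (7) and the central moments of $\mu$,

$$\Pi x^2=(x-c)^2-\beta_2(x-c)-c\beta_2,\qquad\|\Pi x^2\|_\mu^2=c(c\beta_2^2+v).\tag{12}$$

Since $q_i=(\hat K^2)_{ii}/c_p$, Proposition 3 gives $Pq\simeq c^{-1}D(\Pi x^2)$ and $\|Pq\|=O_*(1)$. It also gives, in probability,

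$$\bar q\to\beta_2+c,\qquad \|Pq\|^2\to\frac{2\beta_2^2}{\theta},\qquad\text{where }\theta=\frac{c\beta_2^2}{c\beta_2^2+v}.$$

Hence $\hat\theta\to\theta$ in probability and $e=\hat\theta Pq\simeq\theta Pq$. By (11) and Proposition 1, $\mathbb E[r^\top Pq]\to2\beta_2^2$. Lemma 1a now yields the limit $4\theta\beta_2^2-2\theta\beta_2^2=\gamma_{\rm JS}$. The inequalities follow from (6) and Theorems 1 and 2. ∎

The weights (10) are positive with probability tending to one, since $\max_i|q_i-\bar q|=O_*(n^{-0.4})$. Reverting to equal weights on the exceptional event does not change the limit. Note that (10) lowers the weight of observations lying in directions where the current estimate is large, whereas Tyler's iteration raises it.

This improvement uses the angles between observations. The radial weights of [6] cannot produce one.

**Theorem 3 (Optimality of the SSCM Among Radial Weightings).** *Under Assumptions 1 and 2, let $w$ be any function of the norms $\|X_j\|$ and the true squared Mahalanobis distances $X_j^\top\Sigma^{-1}X_j$, $j\le n$. Then $\limsup\operatorname{Gain}(w)\le0$.*

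*Proof.* Work in an eigenbasis of $\Sigma$. Let $\mathcal F$ be generated by $W$ and the absolute values of the entries of $G$, so that $w$ is $\mathcal F$-measurable. Given $\mathcal F$, the signs of these entries are independent and uniform. Writing $V_j^\circ$ for the diagonal part of $V_j$, we obtain, for $i\ne j$,

$$\mathbb E[M_{ij}\mid\mathcal F]=\langle V_i^\circ,V_j^\circ\rangle=\langle V_i,V_j^\circ\rangle .$$

For fixed $i$, these variables are centered and uncorrelated in $j$. Proposition 2a, applied to each diagonal entry, gives $\mathbb E\|V_j^\circ\|_F^2=O(1/p)$. A second application shows that each $\langle V_i,V_j^\circ\rangle$ has variance $O(p^{-3})$. Thus $\mathbb E\|\mathbb E[M\mathbf 1\mid\mathcal F]\|^2=O(1/p)$, and the claim follows from Proposition 2c and Lemma 1b. ∎

Finally, the vanishing bias established in [1] for the SSCM and TME is shared by every competitive reweighting, including $w^\star$ and $w^{\rm JS}$.

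**Corollary 2 (Bias Control).** *Under (1) and Assumption 1, if $\liminf\operatorname{Gain}(w)>-\infty$, then $\|\mathbb E\hat\Sigma_w-\Sigma\|_F^2=O(1/p)$.*

*Proof.* Let $T=\hat\Sigma_{\rm SSCM}-\hat\Sigma_w=\sum_ie_iV_i$, and take $\delta=1/2$ in the definition of $\mathcal E$. Both risks are $O(p^2)$, so $\mathbb E[1_{\mathcal E^c}\|T\|_F]=O(1/p)$ by Cauchy–Schwarz. On $\mathcal E$, (9) is at most $4\|r\|^2-\|e\|^2/4$. The hypothesis therefore forces $\mathbb E[1_{\mathcal E}\|e\|^2]=O(1)$. For symmetric $B$ with $\|B\|_F=1$,

$$|\mathbb E[1_{\mathcal E}\langle T,B\rangle]|^2\le\mathbb E[1_{\mathcal E}\|e\|^2]\cdot n\,\mathbb E\langle V_1,B\rangle^2=O(1/p).$$

Hence $\|\mathbb ET\|_F^2=O(1/p)$, and Proposition 2a completes the proof. ∎

## IV. EXAMPLES

The values in this section are evaluations of the limiting formulas. They are not simulations, and we make no claim about their accuracy at a given finite $p$.

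In the simulation design of [1], one fifth of the eigenvalues of $\Sigma$ are $\rho$ times the others. The table compares the margin (3) with the further gain available from reweighting.

| $\rho$ | $c$ | SSCM over TME | Weights (10) over SSCM | Oracle weights over SSCM |
|---|---|---|---|---|
| 8 | 0.1 | 0.69 | 1.95 | 11.15 |
| 8 | 0.5 | 4.36 | 5.74 | 11.15 |
| 8 | 0.9 | 22.25 | 7.32 | 11.15 |
| 100 | 0.1 | 1.15 | 39.22 | 42.77 |
| 100 | 0.5 | 6.62 | 42.01 | 42.77 |
| 100 | 0.9 | 26.32 | 42.35 | 42.77 |

For $\rho=100$, the closed-form weights capture more than 90% of the oracle gain at each listed $c$.

A second example shows that all the constants can differ. We use the inverse Marčenko–Pastur spectrum, for which optimal eigenvalue shrinkage is known to be linear [17]. Fix $\sigma^2>0$ and let $H$ be the law of $1/((1+\sigma^2)U)$, where $U$ has the standard Marčenko–Pastur law with ratio $\sigma^2/(1+\sigma^2)$. Then $H$ has mean one and $\beta_2=1+\sigma^2$.

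The quadratic equation for the Stieltjes transform of $U$ shows that $\mathcal I=\int t(1+tm)^{-1}dH$ satisfies $\sigma^2m\mathcal I^2+(m+1)\mathcal I=1$. With $a=\sigma^2/(\sigma^2+c)$, equation (4) becomes

$$z(az+1-a)\,m^2+\big((1+a)z+(1-a)(1-c)\big)m+1=0.\tag{13}$$

Where the density of $\mu$ is positive, the two roots are $m(x)$ and its conjugate. Their product and sum give

$$\varphi(x)=(x-c)^2-x(ax+1-a),\qquad\psi(x)=\frac{x-c(1-a)}{ax+1-a},$$

and both formulas also hold at $x=0$. Proposition 1 yields $\|\varphi\|_\mu^2=(1-a)c^2\beta_2^2$ and $\langle\varphi,\psi\rangle_\mu=-ac^2$.

To compute $\|\psi\|_\mu$, write $\psi=1/a+b/(x_0-x)$ with $x_0=-(1-a)/a$ and $b$ a constant. Since $\psi$ has mean zero, $b\,m(x_0)=1/a$. Equation (13) gives $x_0m(x_0)=-1/(1+ac)$, so (7) gives $\|\psi\|_\mu^2=c/(1+ac)$. Therefore

$$\gamma_{\rm G}=2(1-a)\beta_2^2,\qquad\gamma=2(1-a)\beta_2^2-2a^2c(1+ac).$$

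At $c=\sigma^2=1$ we have $(\beta_2,\beta_3,\beta_4)=(2,6,22)$ and $v=6$, so

$$\gamma_{\rm JS}=3.2\ <\ \gamma=3.25\ <\ \gamma_{\rm G}=4\ <\ 2\beta_2^2=8 .$$

## V. CONCLUSION

Under Assumption 1, the advantage of the SSCM found in [1] can always be enlarged by changing the weights, but only by a bounded amount. For rotationally invariant, sign-based weights that amount is exactly $\gamma(c,H)$. Knowledge of the true shape raises it to $2\beta_2^2$ and no further.

These bounds concern the class (2) with known location. They do not apply to estimators that add a multiple of the identity or modify eigenvalues directly. The degree sequence in $w^\star$ comes from a diagonal argument, so we obtain no convergence rate for that rule. Spectra with diverging eigenvalues, and sample sizes of order $p^2$, are not covered.

## APPENDIX: PROOF OF THEOREM 2

The proof has four steps. We bound the gain by a posterior calculation, show that continuously distributed scales hide the latent radii, approach the bound with polynomial weights, and then estimate the polynomial from data.

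In every case of the theorem, the gain is unchanged when $\Sigma$ is rotated. We therefore work in the Haar model. Under Assumption 2, $W$ is then independent of $(\Sigma,G)$.

**Step 1: Upper bounds on the gain.** Take $\mathcal F=\sigma(Y)$ for sign-based rules, and $\mathcal F=\sigma(X)$ otherwise. In the first case $\mathcal F\subset\sigma(G)$. In the second, $\mathcal F\subset\sigma(G,W)$, and conditioning $r$ or $s$ on $(G,W)$ is the same as conditioning on $G$. Jensen's inequality and Proposition 3c give, for each $t$,

$$\limsup\mathbb E\|\mathbb E[cr-ts\mid\mathcal F]\|^2\le2\|\varphi-t\psi\|_\mu^2.\tag{14}$$

With $t=0$, Lemma 1b proves the bound in c).

If $\mathbb E[s\mid\mathcal F]\simeq0$, the left side of (14) does not depend on $t$. Minimizing the right side over $t$ and applying Lemma 1b then proves a). The variables $\chi_i=G_i^\top\Sigma^{-1}G_i$ are i.i.d. $\chi^2_p$ and independent of $(\Sigma,Y)$. Hence $\mathbb E[s\mid Y]=0$, which settles the sign-based case.

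**Step 2: Continuous mixing.** Suppose Assumption 3 holds. Given $\Sigma$, observing $X_i$ is equivalent to observing $(Y_i,W_i\chi_i)$. Put

$$\zeta_i=\frac{\chi_i-p}{\sqrt{2p}},\qquad U_i=\log W_i+\log(\chi_i/p).$$

By independence, $\mathbb E[\zeta_i\mid X,\Sigma]=\mathbb E[\zeta_i\mid U_i]$.

Let $h$ be the density of $\log W_i$. For any measurable $g$ with $|g|\le1$ we have $\mathbb E[\zeta_ig(\log W_i)]=0$, and therefore

$$|\mathbb E[\zeta_ig(U_i)]|\le\mathbb E\Big[|\zeta_i|\,\big\|h(\cdot-\log(\chi_i/p))-h\big\|_{L^1}\Big].$$

The right side tends to zero, because $\chi_i/p\to1$ in probability, translation is continuous in $L^1$, and $\mathbb E\zeta_i^2=1$. Taking the supremum over $g$ shows that $\mathbb E[\zeta_i\mid U_i]\to0$ in $L^1$. Bounded fourth moments upgrade this to $L^2$. Thus

$$\mathbb E\|\mathbb E[s\mid X]\|^2\le2c_p\,\mathbb E\big(\mathbb E[\zeta_1\mid U_1]\big)^2\to0,$$

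which completes a).

**Step 3: Polynomial weights.** For a fixed polynomial $f$, take $e=\hat D(f)/c_p$. This defines an invariant, sign-based rule. By Lemma 1a, Proposition 3 and (11), its gain converges to

$$\Phi(f)=\frac2{c^2}\big(2\langle\Pi f,\varphi\rangle_\mu-\|\Pi f\|_\mu^2\big).$$

Polynomials are dense in $L^2(\mu)$, so their images under $\Pi$ are dense in $\{1,\psi\}^\perp$. The supremum of $\Phi$ is therefore $2/c^2$ times the squared norm of the orthogonal projection of $\varphi$ onto that space. Since $\varphi\perp1$ and $\psi\perp1$, the supremum equals $\gamma(c,H)$.

**Step 4: Adaptation.** Fix $d\ge2$. For $\theta\in[-d,d]^{d-1}$, let $f_\theta=\sum_{k=2}^d\theta_kx^k$, and put $\gamma_d(c,H)=\max_\theta\Phi(f_\theta)$. By Step 3, $\gamma_d\uparrow\gamma$.

By Proposition 1, $\Phi(f_\theta)$ is a universal polynomial in $\theta$, $\omega_1,\dots,\omega_{2d}$ and $1/\omega_1$. It is strictly concave in $\theta$, because $\mu$ has infinite support and $\Pi f_\theta$ is a nonzero polynomial when $\theta\ne0$. The maximizer $\theta^*$ is thus unique. Moreover, $\gamma_d$ is continuous in $(c,H)$ when $H$ is restricted to a compact subinterval of $(0,\infty)$.

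Let $\hat\theta$ be a measurable maximizer of the same expression with each $\omega_k$ replaced by $n^{-1}\operatorname{tr}\hat K^k$. By Proposition 3b, this objective converges uniformly on the cube in probability, so $\hat\theta\to\theta^*$ in probability. Define $w^{(d)}$ by $e=\hat D(f_{\hat\theta})/c_p$, except that $e$ is set to zero if $\max_i|e_i|>c_pn^{-1/4}$.

Since $\hat\theta$ is bounded, Proposition 3b shows that the exception has vanishing probability, that $\|e\|=O_*(1)$, and that $e\simeq\hat D(f_{\theta^*})/c_p$. Hence

$$\operatorname{Gain}(w^{(d)})\to\gamma_d(c,H).\tag{15}$$

Let $\epsilon_{n,d}$ be the supremum of $|\operatorname{Gain}(w^{(d)})-\gamma_d(c_p,H_p)|$ over all $p$ and all trace-$p$ matrices $\Sigma$ for which $c_p$ and the eigenvalues of $\Sigma$ lie in $[1/d,d]$. Every sequence of such models has a subsequence along which Assumption 1 holds. So (15) and the continuity of $\gamma_d$ give $\epsilon_{n,d}\to0$ for each fixed $d$.

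Choose $d(n)\to\infty$ so slowly that $\epsilon_{n,d(n)}\to0$, and set $w^\star=w^{(d(n))}$. This choice involves no model parameter. Under Assumption 1, for each fixed $d$ and all large $n$,

$$\operatorname{Gain}(w^\star)\ge\gamma_{d(n)}(c_p,H_p)-\epsilon_{n,d(n)}\ge\gamma_d(c_p,H_p)-\epsilon_{n,d(n)}.$$

Letting $n\to\infty$ and then $d\to\infty$ gives $\liminf\operatorname{Gain}(w^\star)\ge\gamma$. Together with a), this proves b).

When all $W_i=1$, the matrix $K$ is observed and is rotationally invariant. Repeat Steps 3 and 4 with $D$ in place of $\hat D$, with $f-\int f\,d\mu$ in place of $\Pi f$, and with a linear term included in $f_\theta$. The supremum of $\Phi$ becomes $2\|\varphi\|_\mu^2/c^2=\gamma_{\rm G}$, which completes c). ∎

---

# Supplement

This supplement proves Propositions 1–3. Assumption 1 holds throughout, and $C$ denotes a constant independent of $n$.

## S1. PROOF OF PROPOSITION 1

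We use the following case of [8, Theorem 1.2]. For $\operatorname{Im}z>0$, almost surely,

$$\frac1n\operatorname{tr}\big[\Sigma^{\pm1}(S-zI)^{-1}\big]\longrightarrow\Theta_\pm(z):=-\frac cz\int\frac{t^{\pm1}}{1+tm(z)}\,dH(t).$$

By (4),

$$\Theta_+=-1-\frac1{zm},\qquad\Theta_-=-m^2-\frac{(1-c)m+c\beta_{-1}}z .$$

The traces above are Stieltjes transforms of positive measures bounded by a constant multiple of the spectral distribution of $S$. Hence $\Theta_\pm$ are the transforms of compactly supported measures $\nu_\pm$, of masses $c$ and $c\beta_{-1}$, with $\nu_\pm\le C\mu$ on $(0,\infty)$.

Where $\operatorname{Im}m(x)>0$, we have $\operatorname{Im}\Theta_\pm(x)=x^{-1}\alpha_\pm(x)\operatorname{Im}m(x)$. Stieltjes inversion therefore gives $x\,d\nu_\pm=\alpha_\pm\,d\mu$, and in particular $0\le\alpha_\pm\le Cx$. Since $\|S\|_{\rm op}=O_*(1)$, every continuous $h$ of polynomial growth with $h(0)=0$ satisfies

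$$\frac1n\operatorname{tr}[\Sigma^{\pm1}h(S)]\longrightarrow\int_{(0,\infty)}h(x)\frac{\alpha_\pm(x)}x\,d\mu(x)\quad\text{in }L^1.\tag{S1}$$

The identity $\int x(z-x)^{-1}d\nu_\pm=-\nu_\pm(\mathbb R)-z\Theta_\pm(z)$ gives

$$\int\frac{\alpha_+\,d\mu}{z-x}=z-c+\frac1m,\qquad\int\frac{\alpha_-\,d\mu}{z-x}=(1-c)m+zm^2 .$$

The second formula is equivalent to the first identity in (7). Substituting $m=-\sum_{k\geq0}\omega_kz^{-k-1}$ gives the second identity in (7).

Put $b_k=\langle x^k,\alpha_+\rangle_\mu$. Multiplying the formula for $\alpha_+$ by $-m$ and comparing coefficients gives

$$\sum_{j=0}^kb_j\,\omega_{k-j}=\omega_{k+2}-c\,\omega_{k+1}.$$

Since $\omega_0=1$ and $c=\omega_1$, it follows that

$$\langle x^k,\varphi\rangle_\mu=\omega_{k+2}-2c\omega_{k+1}+c^2\omega_k-b_k$$

is a polynomial in $\omega_1,\dots,\omega_{k+2}$. For $k=0,1,2$ its values are $0$, $0$ and $(\omega_2-c^2)^2=c^2\beta_2^2$. ∎

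## S2. PROOF OF PROPOSITION 2

**a)** For symmetric $B$, put $\tau=\operatorname{tr}(B\Sigma)/p$. Then $\|B-\tau I\|_F\le(1+\lambda_+)\|B\|_F$. The Gaussian quadratic form $G_1^\top(B-\tau I)G_1$ is centered, and hence is $O_*(\|B\|_F)$. Also $p/\|G_1\|^2=1+O_*(p^{-1/2})$, where negative moments are controlled by $\|G_1\|^2\ge\lambda_-G_1^\top\Sigma^{-1}G_1$. Consequently,

$$Y_1^\top BY_1-\tau=\frac{G_1^\top(B-\tau I)G_1}{\|G_1\|^2}=\frac{G_1^\top(B-\tau I)G_1}p+O_*(p^{-3/2}\|B\|_F).\tag{S2}$$

Taking expectations gives $\langle\Gamma-\Sigma,B\rangle=O(p^{-1/2}\|B\|_F)$. Centering gives the bound on $\langle V_1,B\rangle$.

We record two consequences. First, $\|\Gamma\|_{\rm op}=O(1)$, so $Q_{ii}=1+O(1/p)$ deterministically. Second, the covariance operator $\mathcal C(B)=\mathbb E[\langle V_1,B\rangle V_1]$ has norm $O(p^{-2})$ with respect to $\|\cdot\|_F$.

**b)** Conditioning on $Y_j$ and using a) gives $M_{ij}=O_*(1/p)$. Hence $(M^2)_{ii}=O_*(1/p)$.

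For $i\ne j$, condition on $Y_i$ and $Y_j$. Then $(M^2)_{ij}=\sum_{k\ne i,j}M_{ik}M_{kj}$ is a sum of i.i.d. terms whose conditional $L^q$ norms are $O(p^{-2})$. Their conditional mean is $\langle V_i,\mathcal C(V_j)\rangle$, which is $O_*(p^{-3})$ by a). The Marcinkiewicz–Zygmund inequality gives

$$(M^2)_{ij}=O_*(\sqrt n\,p^{-2}+np^{-3})=O_*(p^{-3/2}).$$

Thus $\|M\|_{\rm op}^4\le\sum_{i,j}(M^2)_{ij}^2=O_*(1/p)$. Together with $Q_{ii}=1+O(1/p)$, this proves b).

**c)** Write

$$Y_i^\top(\hat\Sigma_{\rm SSCM}-\Sigma)Y_i=\big\langle\Gamma/p,\ \hat\Sigma_{\rm SSCM}-\Sigma\big\rangle+c_pQ_{ii}+c_p(M\mathbf 1)_i+\langle V_i,\Gamma-\Sigma\rangle .$$

The first term does not depend on $i$, the second is $c_p+O(1/p)$, and the last is $O_*(p^{-3/2})$. Hence $\|r-c_pPM\mathbf 1\|=O_*(p^{-1/2})$. Given $Y_i$, the entry $(M\mathbf 1)_i$ is a sum of centered i.i.d. terms, so it is $O_*(p^{-1/2})$. This gives $\|r\|=O_*(1)$.

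The variables $M_{ij}$, $i<j$, are centered and uncorrelated. Therefore

$$\mathbb E\|PM\mathbf 1\|^2=\mathbb E\|M\mathbf 1\|^2-n^{-1}\mathbb E(\mathbf 1^\top M\mathbf 1)^2=(n-1)(n-2)\,\mathbb EM_{12}^2 .$$

Apply (S2) with $B=V_2$, conditionally on $Y_2$. Here $\tau=O(1/p)$, so $\|B-\tau I-Y_2Y_2^\top\|_F=O(p^{-1/2})$. Since $\operatorname{Var}(G_1^\top AG_1)=2\operatorname{tr}(A\Sigma A\Sigma)$ for symmetric $A$,

$$p^2\,\mathbb E[M_{12}^2\mid Y_2]=2(Y_2^\top\Sigma Y_2)^2+O(p^{-1/2}).$$

By (S2) with $B=\Sigma$, we have $Y_2^\top\Sigma Y_2\to\beta_2$ in $L^2$. Hence $p^2\mathbb EM_{12}^2\to2\beta_2^2$, and $\mathbb E\|r\|^2\to2\beta_2^2$. ∎

## S3. PROOF OF PROPOSITION 3

The law of $G$ is invariant under left multiplication by orthogonal matrices. We may therefore write $K=RLR^\top$, with $L$ diagonal and $R$ Haar on $O(n)$ and independent of $L$. Denote the rows of $R$ by $u_i^\top$. For $u$ uniform on the unit sphere of $\mathbb R^N$ and symmetric $A,B$,

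$$\mathbb E[u^\top Au\;u^\top Bu]=\frac{\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}AB}{N(N+2)}.\tag{S3}$$

### A. Diagonals of Functions of $K$

Let $f$ be any function on the spectrum of $K$, possibly depending on $L$. Put $\Delta=f(L)-n^{-1}\operatorname{tr}f(L)\,I$. Then $D(f)_i=u_i^\top\Delta u_i$. Conditionally on $L$, this is $O_*(n^{-1/2}\|\Delta\|_{\rm op})$, by (S2) in dimension $n$ with identity covariance. By (S3),

$$\mathbb E\big[\|D(f)\|^2\mid L\big]=\frac{2n}{n+2}\operatorname{Var}_{F^K}(f).\tag{S4}$$

Applying (S3) on $u_1^\perp$ gives

$$\mathbb E[D(f)_2^2\mid L,u_1]=2n^{-2}\operatorname{tr}\Delta^2+O(n^{-2}\|\Delta\|_{\rm op}^2).$$

Given $L$, the covariance of $D(f)_1^2$ and $D(f)_2^2$ is therefore $O(n^{-3}\|\Delta\|^4_{\rm op})$. The conditional variance of $\|D(f)\|^2$ is then $O(n^{-1}\|\Delta\|^4_{\rm op})$.

For a fixed polynomial, $\|\Delta\|_{\rm op}=O_*(1)$ and $\operatorname{Var}_{F^K}(f)\to\operatorname{Var}_\mu(f)$ in $L^1$. This proves a).

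### B. The Effect of Normalizing the Observations

Put $\varepsilon_i=c_p/K_{ii}-1$. We have $K_{ii}=c_p+O_*(n^{-1/2})$, $K_{ii}^{-1}=O_*(1)$ and $n^{-1}\operatorname{tr}K=c_p+O_*(n^{-1})$. Hence

$$\varepsilon_i=-D(x)_i/c_p+O_*(n^{-1}),\qquad\max_i|\varepsilon_i|=O_*(n^{-0.4}).\tag{S5}$$

Let $N$ be the diagonal matrix with entries $1+\varepsilon_i$. Then $\hat K=N^{1/2}KN^{1/2}$, so $\hat K^k$ and $(NK)^k$ have the same diagonal. Expanding to first order in $N-I$, and bounding the remainder in operator norm, gives

$$(\hat K^k)_{ii}=(K^k)_{ii}-\frac1{c_p}\sum_{j=0}^{k-1}\sum_{l=1}^n(K^j)_{il}(K^{k-j})_{il}\,D(x)_l+O_*(n^{-0.8}).\tag{S6}$$

Consider first the terms with $l=i$. Since $(K^j)_{ii}\to\omega_j$ in every $L^q$, identity (7) shows that they contribute a vector $\simeq-c^{-1}\langle x^k,\psi\rangle_\mu D(x)$.

For the other terms, fix $j$, take $i=1$, and put

$$T_l=(u_1^\top L^ju_l)(u_1^\top L^{k-j}u_l)(u_l^\top\Delta u_l),\qquad\Delta=L-n^{-1}(\operatorname{tr}L)I,\qquad l\ge2 .$$

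Each factor is $O_*(n^{-1/2})$, so $T_l=O_*(n^{-3/2})$.

Given $L,u_1,u_2$, the vector $u_3$ is uniform on the unit sphere of $\{u_1,u_2\}^\perp$, and $T_3$ is a product of two quadratic forms on that space. The first has rank at most two and norm $O_*(1)$. The second is the compression of $\Delta$, whose trace is at most $2\|\Delta\|_{\rm op}$ in absolute value. By (S3), $\mathbb E[T_3\mid L,u_1,u_2]=O_*(n^{-2})$. Therefore

$$\mathbb E\Big(\sum_{l\ge2}T_l\Big)^2\le n\,O(n^{-3})+n^2\,O(n^{-7/2})=O(n^{-3/2}).$$

By exchangeability, the terms with $l\ne i$ form a vector with expected squared norm $O(n^{-1/2})$. Applying $P$ to (S6) now gives $\hat D(x^k)\simeq D(\Pi x^k)$.

The bound $T_l=O_*(n^{-3/2})$ also shows that $(\hat K^k)_{ii}-n^{-1}\operatorname{tr}K^k=O_*(n^{-1/2})$. This gives the remaining claims of b) for monomials, and linearity gives them for all polynomials.

### C. Posterior Means in the Haar Model

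Statement (S1) controls only averages of eigenvector overlaps against continuous functions, whereas we need mean-square control. Lin and Pan [18] prove convergence of individual overlaps under regularity conditions on the spectrum. For posterior means, a standard integration by parts on the orthogonal group lets us avoid such conditions.

**Lemma 2 (Mean-Square Convergence of Posterior Means).** *In the Haar model,*

$$n^{-1}G\,\mathbb E[\Sigma^{\pm1}\mid G]\,G^\top=\alpha_{\pm,n}(K),$$

*where $\alpha_{\pm,n}$ is a function on the spectrum of $K$ that depends only on $L$ and satisfies $0\le\alpha_{\pm,n}(x)\le Cx$. For every polynomial $g$,*

$$\limsup_n\mathbb E\int(\alpha_{\pm,n}-g)^2\,dF^K\le\|\alpha_\pm-g\|_\mu^2 .$$

*Proof.* Fix a sign, write $B=\Sigma^{\pm1}$, and drop the subscript $\pm$. Work in an eigenbasis of $S$, with eigenvalues $\ell_1,\dots,\ell_p$. With respect to the uniform law on the orbit of $\Sigma$, the posterior density is proportional to

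$$\exp\Big\{-\frac n2\sum_k\ell_k(\Sigma^{-1})_{kk}\Big\}.$$

This law is invariant under sign changes of the coordinates. Thus $\mathbb E[B\mid G]$ is diagonal, with entries $\xi_k\in[0,C]$ that depend only on the eigenvalues.

For $j\ne k$, conjugate $\Sigma$ by a rotation in the $(j,k)$ plane. At angle zero, the derivative of $B_{jk}$ is $B_{kk}-B_{jj}$, and that of the exponent is $-n(\ell_j-\ell_k)(\Sigma^{-1})_{jk}$. Invariance of the uniform law gives

$$\xi_k-\xi_j=n(\ell_j-\ell_k)\,\mathbb E[(\Sigma^{-1})_{jk}B_{jk}\mid G].\tag{S7}$$

In particular, equal eigenvalues have equal $\xi_k$. By the singular value decomposition of $G$, the first assertion holds with $\alpha_n(\ell_k)=\ell_k\xi_k$ and $\alpha_n(0)=0$.

For $\eta>0$ and $x,y\geq0$, define

$$h_\eta(x,y)=\frac{\min(y,1)}{|x-y|+\eta},\qquad 
Z_n(x)=\frac1n\sum_jh_\eta(x,\ell_j),\qquad 
A_n(x)=\frac1n\sum_jh_\eta(x,\ell_j)\,\xi_j .$$

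By Cauchy–Schwarz, $\sum_j|(\Sigma^{-1})_{jk}B_{jk}|\le\|\Sigma^{-1}\|_{\rm op}\|B\|_{\rm op}$. So (S7) gives $|\xi_kZ_n(\ell_k)-A_n(\ell_k)|\le C$, with $C$ independent of $\eta$. Since $A_n/Z_n$ is an average of the $\xi_j$,

$$\Big|\xi_k-\frac{A_n(\ell_k)}{Z_n(\ell_k)}\Big|\le C\min\{1,Z_n(\ell_k)^{-1}\}.\tag{S8}$$

For fixed $x$ and $\eta$, the variable $A_n(x)$ is the posterior mean of $n^{-1}\operatorname{tr}[B\,h_\eta(x,S)]$. By (S1) and the convergence of $F^K$,

$$A_n(x)\to A_\eta(x):=\int_{(0,\infty)}h_\eta(x,y)\frac{\alpha(y)}y\,d\mu(y),\qquad 
Z_n(x)\to Z_\eta(x):=\int h_\eta(x,y)\,d\mu(y)>0$$

in $L^1$. These functions are Lipschitz in $x$ uniformly in $n$, so the convergence is uniform on compact sets, in probability.

Put $g_\eta(x)=xA_\eta(x)/Z_\eta(x)$, a continuous function bounded by $Cx$. From (S8) and the bounds on $\|K\|_{\rm op}$,

$$\limsup_n\mathbb E\int(\alpha_n-g_\eta)^2dF^K\le\delta_\eta^2:=C^2\int x^2\min\{1,Z_\eta(x)^{-2}\}\,d\mu(x).\tag{S9}$$

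At every $x>0$ where the continuous density of $\mu$ is positive, $Z_\eta(x)\uparrow\infty$ as $\eta\downarrow0$, because $|x-y|^{-1}$ is not integrable near $y=x$. Dominated convergence gives $\delta_\eta\to0$.

For bounded continuous $f$, (S1) and (S9) imply

$$|\langle\alpha-g_\eta,f\rangle_\mu|=\lim_n\Big|\mathbb E\int(\alpha_n-g_\eta)f\,dF^K\Big|\le\delta_\eta\|f\|_\mu .$$

Thus $\|\alpha-g_\eta\|_\mu\le\delta_\eta$. By the triangle inequality,

$$\limsup_n\Big(\mathbb E\int(\alpha_n-g)^2dF^K\Big)^{1/2}\le\delta_\eta+\|g_\eta-g\|_\mu\le2\delta_\eta+\|\alpha-g\|_\mu .$$

Letting $\eta\downarrow0$ proves the lemma. ∎

### D. The Predictable Part of the Residual

Lemma 2 gives $\mathbb E[s\mid G]=D(\alpha_{-,n})$ exactly. For $r$, we treat its two terms separately. Part b) and (12), which uses only Proposition 1, give

$$P\big(Y_i^\top\hat\Sigma_{\rm SSCM}Y_i\big)_i=\hat D(x^2)/c_p\simeq c^{-1}D\big((x-c)^2-\beta_2x\big).$$

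For the second term, put $\bar\alpha_n=\int\alpha_{+,n}\,dF^K$. This is $O_*(1)$. By (S1) and Proposition 1, it converges to $\int\alpha_+d\mu=c\beta_2$ in probability, and hence in every $L^q$. Moreover,

$$Y_i^\top\mathbb E[\Sigma\mid G]Y_i=\frac{\alpha_{+,n}(K)_{ii}}{K_{ii}}=\frac{1+\varepsilon_i}{c_p}\big(\bar\alpha_n+D(\alpha_{+,n})_i\big).$$

By Section A, $D(\alpha_{+,n})_i=O_*(n^{-1/2})$. So (S5) gives

$$P\big(Y_i^\top\mathbb E[\Sigma\mid G]Y_i\big)_i\simeq c^{-1}D(\alpha_{+,n}-\beta_2x).$$

Combining these formulas,

$$\mathbb E[cr-ts\mid G]-D(f)\simeq D\big((x-c)^2-\alpha_{+,n}-t\alpha_{-,n}-f\big).$$

Now apply (S4). Choose polynomials $g_\pm$ with $\|\alpha_\pm-g_\pm\|_\mu\le\delta$. By Lemma 2, replacing $\alpha_{\pm,n}$ with $g_\pm$ changes the seminorm $(\mathbb E\operatorname{Var}_{F^K})^{1/2}$ by at most $(1+|t|)\delta+o(1)$. For polynomials, that seminorm converges to $\operatorname{Var}_\mu^{1/2}$. Letting $\delta\downarrow0$ gives the limit $2\operatorname{Var}_\mu(\varphi-t\psi-f)$, which is c). ∎
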